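# Every Gaussianity Test Is a Test of Causal Direction: A Universal Reduction for LiNGAM at the Sharp Rate $3\rho^2(1-\rho^2)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how Gaussianity tests and tests of causal direction are related at the level of samples. Consider a bivariate linear model with correlation $\rho$, and let $\lambda<3\rho^2(1-\rho^2)$. We construct one randomized map from $N$ observations to $\lfloor\lambda N\rfloor$ observations with two properties, both up to a vanishing error in total variation. If $X\to Y$, the output is an i.i.d. sample from the original law. If $Y\to X$, the forward residuals of the output are an i.i.d. Gaussian sample. Every normality test therefore becomes a valid test of causal direction, with the power it would have on $\lfloor\lambda N\rfloor$ observations. The guarantees are uniform over all tests and over nonparametric noise classes that are not separated from the Gaussian. The constant is optimal, even for the Jarque–Bera test alone. The result extends to two causal orders of $d$ variables, again with an explicit optimal constant.

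## 1 Introduction

In the Linear Non-Gaussian Acyclic Model (LiNGAM), non-Gaussian noise identifies the causal order (Shimizu et al., 2006, 2011; Hyvärinen and Smith, 2013). An analyst thus faces two testing problems: whether the noise is Gaussian, and whether the reverse model fits. Identifiability does not say whether data that settle the first problem can also settle the second.

Ding and Zhang (2025) assert that a Gaussianity test of the forward noise and an independence test in the reverse regression agree on every sample. This cannot hold literally. Their argument equates the outcome of a test with the truth of its hypothesis. Moreover, Gaussian noise with a non-Gaussian cause already gives a dependent reverse residual. The question behind their claim remains: can any given Gaussianity test be matched, against every noise law, by a valid test of the reverse model, and at what cost?

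Valid tests of a regression model or causal order have been developed by Sen and Sen (2014), Wang, Kolar and Drton (2023), and Prakash, Xia and Erosheva (2026). Sokol, Maathuis and Falkeborg (2014) studied identifiability near the Gaussian. The closest result is that of Jin (2026), who finds the bivariate minimax sample complexity, up to constants, under a specified measure of non-Gaussianity. That work also covers vanishing edge strength, which we do not. These results concern particular statistics or a particular separation. They do not transfer the power function of an arbitrary test.

We prove such a transfer and find its exact cost. A single transformation of the data, chosen before the test, preserves every forward model and makes the forward residuals of every reverse model Gaussian. It keeps any fraction of the sample below $3\rho^2(1-\rho^2)$, and no larger fraction is possible.

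The formulation follows Le Cam's (1986) comparison of experiments. The role of cubed correlations for skewness goes back to Dodge and Rousson (2001). Our tail estimate adapts Fernique's (1970) rotation argument, and our analysis of projections is related to the root-$N$ estimability of convolution densities (Frees, 1994).

## 2 Notation

Let $Z\in\mathbb R^d$ have nonsingular covariance $\Sigma$, with $d\ge2$ fixed. We write $\|\cdot\|$ for the operator norm and $\gamma$ for the standard normal density.

**Definition 2.1 (Linear model in a given order).** Given an order of the variables, regress each variable on its predecessors and standardize the residuals. This gives $Z=\mathbb EZ+\Lambda S$, where $\Lambda$ is the Cholesky factor of $\Sigma$ in that order. The law of $Z$ *follows* the order if the coordinates of $S$ are independent. Gaussian coordinates are allowed.

Fix a forward order $\mathsf f$ and a reverse order $\mathsf r$. Then $S^{\mathsf f}=\Theta S^{\mathsf r}$, where $\Theta=\Theta(\Sigma)=\Lambda_{\mathsf f}^{-1}\Lambda_{\mathsf r}$ is orthogonal.

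**Definition 2.2 (Exchange rate).** With $\circ$ denoting entrywise powers, put
$$\lambda^*(\Sigma)=1-\|\Theta^{\circ3}\|^2 .$$

For $d=2$ and $\bar\rho=\sqrt{1-\rho^2}$, we have $\Theta=\begin{pmatrix}\rho&\bar\rho\\ \bar\rho&-\rho\end{pmatrix}$. Hence
$$\lambda^*=1-\rho^6-\bar\rho^6=3\rho^2(1-\rho^2).$$
In general, using Schur's inequality $\|A\circ B\|\le\|A\|\|B\|$,
$$|\Theta_{ij}|\le(1-\lambda^*)^{1/6},\qquad \|\Theta^{\circ k}\|^2\le1-\lambda^*\quad(k\ge3).\tag{1}$$

Let $h_k$ be the orthonormal Hermite polynomials. Let $H_k(w)$ be the vector of products $\prod_jh_{i_j}(w_j)$ with $|\mathbf i|=k$, and put $e_k(z)=(\sqrt{k!/\mathbf i!}\,z^{\mathbf i})_{|\mathbf i|=k}$. For unit vectors $o,o'$,
$$h_k(o\cdot w)=e_k(o)\cdot H_k(w),\qquad e_k(o)\cdot e_k(o')=(o\cdot o')^k.$$
The generating function and Mehler's formula, for $0<u<1$, are
$$e^{z\cdot w-z\cdot z/2}=\sum_k\frac{e_k(z)\cdot H_k(w)}{\sqrt{k!}},\qquad \sum_ku^k|H_k(w)|^2=\frac{e^{u|w|^2/(1+u)}}{(1-u^2)^{d/2}}.\tag{2}$$

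For a signed measure $\sigma$ on $\mathbb R$ with all exponential moments, put $\mathcal B\sigma(z)=\int e^{zx-z^2/2}d\sigma(x)$. Bargmann's (1961) isometry states that
$$\frac1\pi\int_{\mathbb C}|\mathcal B\sigma(z)|^2e^{-|z|^2}dz=\sum_k\Big(\int h_k\,d\sigma\Big)^2.\tag{3}$$
When this is finite, $\sigma$ has a density $f$ and the common value is $\int f^2/\gamma$.

## 3 Problem Formulation

Fix $\lambda\in(0,1)$ and put $n=\lfloor\lambda N\rfloor$. For $M\ge1$ we use two classes.

* $\mathcal F_M$ consists of the laws following $\mathsf f$ with $\lambda^*(\Sigma)\ge\lambda+1/M$ and $\mathbb E|S_j^{\mathsf f}|^5\le M$ for all $j$.
* $\mathcal R_M$ is defined in the same way for $\mathsf r$. In addition, each $S^{\mathsf r}_j$ has a density whose variation on $\mathbb R$ is at most $M$.

Forward noises may be discrete. The density condition holds for all unimodal densities bounded by $M/2$, so it allows uniform, exponential and Laplace noise. Means, scales and regression coefficients are unknown.

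For $Q\in\mathcal R_M$, let $\mathcal V_M(Q)$ be the set of $c\ne0$ with $|\mathrm{Corr}(c\cdot Z,S_j^{\mathsf r})|\le1-1/M$ for all $j$. By (1), for large $M$ it contains the directions of all forward residuals and all nearby directions. Let $\mathcal G_n$ be the set of mixtures of the laws $\mathcal N(a,\sigma^2)^{\otimes n}$.

**Definition 3.1 (Universal reduction).** Markov kernels $\mathcal T_N$ that map $N$ observations to $Z'_1,\dots,Z'_n$ form a *universal reduction at rate $\lambda$* if, for every $M$,
$$\sup_{P\in\mathcal F_M}\mathrm{TV}\big(\mathcal T_NP^{\otimes N},P^{\otimes n}\big)\to0,\tag{F}$$
$$\sup_{Q\in\mathcal R_M}\ \sup_{c\in\mathcal V_M(Q)}\mathrm{TV}\big(\mathrm{Law}_Q(c\cdot Z'_1,\dots,c\cdot Z'_n),\ \mathcal G_n\big)\to0.\tag{R}$$

The suprema include laws that approach the Gaussian with $N$, at any speed. These are the laws for which a comparison of tests is informative.

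## 4 Equivalence of Gaussianity Tests and Direction Tests in the LiNGAM

We use the following classical result (Darmois, 1953; Skitovich, 1954).

**Lemma 4.1 (Skitovich–Darmois).** If $\xi_1,\dots,\xi_d$ are independent, and $\sum a_j\xi_j$ is independent of $\sum b_j\xi_j$, then each $\xi_j$ with $a_jb_j\ne0$ is Gaussian.

**Theorem 4.2 (Universal reduction).** For every $\lambda\in(0,1)$ there is a universal reduction at rate $\lambda$. It depends only on $\lambda$ and the two orders.

Sections 4.1–4.5 contain the proof. Section 4.6 derives the consequences for testing, and Section 4.7 proves sharpness.

### 4.1 Construction

When the sample reveals the order, we can return either the original data or Gaussian draws. We show that otherwise only finitely many Hermite moments matter, and we adjust these by choosing a subsample.

We first fix $M$ and remove this dependence at the end. Choose $\delta,\kappa>0$ with
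$$\lambda<\frac{\lambda}{1-3\delta}\le\lambda+\frac1{4M},\qquad\kappa\le\frac1M,\qquad(1-\lambda)^{1/6}\le1-2\kappa.$$
Put
$$q=(1-\kappa)^{-1/2},\quad R=\sqrt{2\log N},\quad\tau=\frac{\log N}{\sqrt N},\quad K_N=\lceil(\log\log N)^2\rceil.$$
Let $\zeta>0$ be small in terms of $d$ and $\kappa$. Three large constants $L,K,B$ will be chosen last. Split the data into a pilot sample and a screening sample, each of size $\lfloor\delta N\rfloor$, and a main sample.

**Step 1: Whitening.** From the pilot sample compute the mean $\bar Z$, the covariance $\hat\Sigma$, and $\hat\Theta=\Theta(\hat\Sigma)$. Transform the other observations to $W=\hat\Lambda_{\mathsf f}^{-1}(Z-\bar Z)$. Call $I$ the forward *frame* and $\hat\Theta$ the reverse frame.

Let $S$ be the true vector of independent residuals. Let $\Xi$ be the true frame, with columns $o_j$, and let $\Xi'$ be the other frame. The sample mean and covariance of $S$ have errors $O_P(N^{-1/2})$ uniformly over both classes. So, with probability tending to one uniformly,
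$$W=w_0+AS,\qquad|w_0|+\|A-\Xi\|\le\tau,\qquad\lambda^*(\hat\Sigma)\ge\lambda+\tfrac1{2M}.\tag{4}$$
We condition on a pilot sample satisfying (4), and write $P$ for the law of $W$. Whenever a step is undefined, the kernel returns an arbitrary output.

**Step 2: Independence screen.** Let $\mathcal C_N$ consist of the sets
$$\big\{w:\ v_j\cdot w\in I_j\ (1\le j\le d),\ \ v_0\cdot w\in I_0+\{-N^2,\dots,N^2\}\big\},$$
for arbitrary vectors $v_j$ and intervals $I_j$. This class is affine invariant. Put
$$d_N(P,P')=\sup_{E\in\mathcal C_N}\big|\sqrt{P(E)}-\sqrt{P'(E)}\big|.$$
For invertible $A'$, let $P_{A'}$ be the law of the shuffled point $A'\big((A'^{-1}W_j)_j\big)_{j\le d}$, formed from $d$ independent observations. Let $\hat P$ and $\hat P_{A'}$ be the empirical laws from the screening sample, using disjoint blocks of size $d$ for the latter.

A frame *passes* if some $A'$ within distance $\tau$ of it satisfies $d_N(\hat P,\hat P_{A'})\le2\tau$.

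**Step 3: Moment screen.** Put $\bar H_k(w)=H_k(w)1\{|w|\le dR\}$. For a frame, let $E_k$ be the span of the vectors $e_k(o)$ as $o$ runs over its columns. The frame passes if, for all $3\le k\le K_N$, the screening average of $\bar H_k$ is within $Lq^k/\sqrt N$ of $E_k$.

At the first of Steps 2 and 3 at which exactly one frame passes, we *decide* for that frame and stop. A forward decision returns the first $n$ main observations. A reverse decision returns $n$ independent standard Gaussian vectors.

**Step 4: Selection.** If there is no decision, delete the main observations lying in
$$\mathcal W=\Big\{w:\sum_j\min(w_j^2,R^2)>(1+\zeta)R^2\Big\}.$$
Keep the first $m=\lfloor(1-3\delta)N\rfloor$ survivors, whose law is $P^\circ=P(\cdot\mid\mathcal W^c)$. Put $\ell=n/m$ and $\bar H=(\bar H_3,\dots,\bar H_K)$.

Let $E^{\mathsf f}$ and $E^{\mathsf r}$ be the spaces $\bigoplus_{k=3}^KE_k$ for the two frames. By (1), for every $k\ge3$,
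$$|x+y|^2\ge\lambda^*(\hat\Sigma)\max(|x|^2,|y|^2)\qquad\big(x\in E_k(I),\ y\in E_k(\hat\Theta)\big).\tag{5}$$
Let $\Pi$ be the linear map that is the identity on $E^{\mathsf f}$ and zero on both $E^{\mathsf r}$ and $(E^{\mathsf f}+E^{\mathsf r})^\perp$. Then $\|\Pi\|^2\le1/\lambda^*(\hat\Sigma)$, so $I-\ell\Pi\Pi^\top$ is uniformly positive definite. This is where the exchange rate enters.

Writing $\gamma_\Gamma$ for the $\mathcal N(0,\Gamma)$ density, define
$$\Psi(u,u')=\frac{\gamma_{I-\ell\Pi\Pi^\top}(u'-\sqrt\ell\,\Pi u)}{\gamma_{(1-\ell)I}(u'-\sqrt\ell\,u)},\qquad\Psi_B=\min(\Psi,B).$$
For $J\subseteq[m]$, put $U_J=|J|^{-1/2}\sum_{i\in J}\bar H(W_i)$. Choose $J$ of size $n$ with probability proportional to $\Psi_B(U_{[m]},U_J)$. Return the original observations indexed by $J$, in random order.

### 4.2 Laws that pass in both frames

To prove uniformity, we consider an arbitrary sequence of laws and pilot samples satisfying (4), and pass to subsequences when needed. All statements are for sufficiently large $N$. Constants $C$ may depend on $d,\lambda,M$ and on the exponents $\beta,\eta$ below. In the final error bounds they do not depend on $L,K,B$.

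Call $P$ *ambiguous* if $d_N(P,P_{A'})\le4\tau$ for some $A'$ with $\|A'-\Xi'\|\le\tau$.

**Lemma 4.3.** With probability tending to one, the true frame passes Step 2, and the other frame fails unless $P$ is ambiguous.

*Proof.* Consider a class of sets with growth function $\mathsf S$. The relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) imply that, for $k$ observations,
$$\Pr\Big(\sup_E\big|\sqrt{\hat P(E)}-\sqrt{P(E)}\big|>\tau\Big)\le8\,\mathsf S(2k)e^{-k\tau^2/4}.$$
Membership of a point or a shuffled block in a set of $\mathcal C_N$ is determined by the signs of $O(N^2)$ polynomials. They have bounded degree in a bounded number of parameters, namely the $v_j$, the endpoints, and the entries of $A'$ and $A'^{-1}$. Such families have polynomially many sign patterns (Warren, 1968), so $\mathsf S(2k)\le N^C$.

Since $N\tau^2=\log^2N$, with probability tending to one we have $d_N(\hat P,P)\le\tau$ and $\sup_{A'}d_N(\hat P_{A'},P_{A'})\le\tau$. Both claims follow from $P_A=P$ and the triangle inequality. ∎

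Suppose now that $P$ is ambiguous along the sequence. Let $V$ be $A'^{-1}A$ with its rows normalized. Put $\xi=S$, and let $\xi'$ have independent coordinates with the marginal laws of $V\xi$. By affine invariance,
$$d_N(V\xi,\xi')\le4\tau,\qquad d_N(V^{-1}\xi',\xi)\le4\tau.\tag{6}$$
Each of $V$ and $V^{-1}$ is within $C\tau$ of $\hat\Theta$ or $\hat\Theta^\top$. All $2d$ coordinates of $\xi$ and $\xi'$ are standardized and have bounded fifth moments. The next two lemmas treat the two vectors symmetrically.

**Lemma 4.4 (Tails).** Each coordinate $\chi$ of $\xi$ or $\xi'$ converges weakly to $\mathcal N(0,1)$. For every $\beta<1/2$,
$$\mathbb E\exp\big(\beta\min(\chi^2,R^2)\big)\le C,\qquad\text{and hence}\quad\Pr(|\chi|>R)\le CN^{-2\beta}.\tag{7}$$

*Proof.* In any subsequential limit, (6) shows that $V\xi$ has independent coordinates. Every column of the limiting orthogonal matrix has two nonzero entries. Lemma 4.1 and the moment bound give the first claim.

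Let $T(r)$ be the largest of the $2d$ probabilities $\Pr(|\chi|>r)$, and let $0\le r\le R$. The event
$$\{|\xi_j|>r,\ |\xi_i|\le2\text{ for all }i\ne j\}$$
has probability at least $(3/4)^{d-1}\Pr(|\xi_j|>r)$. It forces $|(V\xi)_k|>p_kr-C_0$ for all $k$. Here $C_0=2d+1$, and $p$ lists the absolute values of a row or column of $\hat\Theta$.

The latter event is a disjoint union of at most $2^d$ boxes. Applying (6), and arguing likewise for $\xi'$, gives
$$T(r)\le C\max_p\prod_kT(p_kr-C_0)+C\tau^2.\tag{8}$$
We have $\sum p_k^2=1$ and $p_k\le1-\kappa$, so $\sum p_k\ge1+\kappa$.

Let $u(r)=C_1\exp(-\beta r^2-C_2r)$ with $C_2=(C_0\sqrt d+1)/\kappa$. Choose $C_1$ so that $u/2$ dominates the two-sided Gaussian tail on $[-C_0,\infty)$. Expanding the exponent gives
$$\prod_ku(p_kr-C_0)\le C_3e^{-r}u(r).$$
Fix $r_1$ with $CC_3e^{-r_1}\le1/2$. For large $N$, weak convergence gives $T\le u$ on $[-C_0,r_1]$, and we also have $C\tau^2\le u(R)/2$. Induction with (8) extends $T\le u$ to $[-C_0,R]$. Since $\beta<1/2$ was arbitrary, (7) follows. ∎

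For such a coordinate $\chi$ and $z=s+it$, define
$$g(z)=\mathbb E\big[e^{z\chi-z^2/2};|\chi|\le R\big]-1=\sum_ka_k\frac{z^k}{\sqrt{k!}}.$$
Also put
$$G(z)=e^{z^2/2-s^2},\qquad D=Gg,\qquad F=G+D=\mathbb E\big[e^{z\chi-s^2};|\chi|\le R\big].$$
Note that $|G(z)|=e^{-|z|^2/2}$. From (7) and $sx\le\beta x^2+s^2/(4\beta)$,
$$|F(z)|+|D(z)|\le Ce^{-0.45s^2}.\tag{9}$$
Since $\chi$ is standardized, Hölder's inequality gives
$$|a_0|+|a_1|+|a_2|\le C\Pr(|\chi|>R)^{3/5}=o(N^{-1/2}).\tag{10}$$

**Lemma 4.5 (Transforms).** For all $2d$ coordinates, $|D(s+it)|\le N^{-0.49}$ whenever $|t|\le N$, and $|a_k|\le C\tau q^k$ for all $k$.

*Proof.* Let $\Omega=\{|s|\le3R/4,\ |t|\le N\}$. We show that, for every $\eta>0$,
$$|D(z)|\le C\tau e^{\eta s^2}\qquad(z\in\Omega).\tag{11}$$
Throughout, $\beta$ is close enough to $1/2$ in terms of $\eta$.

*An approximate factorization.* Let $\chi$ be a coordinate of $\xi'$, and let $p$ be the corresponding row of $V$. The case of $\xi$ and $V^{-1}$ is identical. In both cases $|p|^2=1+O(\tau)$ and $|p_k|\le1-\kappa$.

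Take $s\ge0$ by symmetry. For $|x|\le R$,
$$e^{itx}=\tfrac12\int_0^{2\pi}e^{i\phi}1\{\cos(tx-\phi)>0\}\,d\phi,\qquad e^{sx}=e^{-sR}+\int_{-R}^Rse^{sr}1\{x\ge r\}\,dr.$$
The events $\{r\le x\le R,\ \cos(tx-\phi)>0\}$ come from $\mathcal C_N$. By (6) and (7), their probabilities for $x=\chi$ and $x=p\cdot\xi$ differ by at most $C\tau e^{-\beta r_+^2/2}$. So replacing $\chi$ by $p\cdot\xi$ in $F(z)$ costs at most
$$C\tau(1+s)e^{s^2/(2\beta)-s^2}\le C\tau e^{\eta s^2}.$$

Next replace the restriction $|p\cdot\xi|\le R$ by $\max_k|\xi_k|\le R$. Where only the first restriction holds, use $e^{sp\cdot\xi}\le e^{sR}$ and (7). Where only the second holds, use (7), independence, and
$$e^{s|y|}\le e^{sR-\beta R^2}e^{\beta y^2}\qquad(|y|\ge R,\ s\le2\beta R).$$
The total cost is at most $Ce^{sR-s^2-\beta R^2}$. This is at most $CN^{-1/2}e^{\eta s^2}$, because $sR-(1+\eta)s^2\le R^2/(4+4\eta)$.

Finally, $e^{(|p|^2-1)s^2}=1+O(\tau s^2)$ on $\Omega$. With (9) we obtain
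$$F(z)=\prod_kF_k(p_kz)+O(\tau e^{\eta s^2}),\qquad G(z)=\prod_kG(p_kz)+O(\tau).\tag{12}$$
The second identity holds because the product equals $\exp(|p|^2(z^2/2-s^2))$.

*A fixed disc.* Choose $r_0$ with $de^{-\kappa r_0^2/4}\le1/2$. Let $\epsilon$ be the maximum of $|g|$ over $|z|\le r_0$ and all $2d$ coordinates. Lemma 4.4 gives $\epsilon\to0$. On this disc, (12) reads
$$1+g(z)=\prod_k\big(1+g_k(p_kz)\big)+O(\tau).$$
By (10) and the Schwarz lemma, $|g_k(p_kz)|\le|p_k|^3\epsilon+C\tau$. Since $\sum|p_k|^3\le1-\kappa/2$, we get
$$\epsilon\le(1-\kappa/2)\epsilon+C\epsilon^2+C\tau.$$
Thus $\epsilon\le C\tau$.

*Larger discs.* Let $\Delta(r)$ be the supremum of $|D(z)|e^{-\eta s^2}$ over $z\in\Omega$ with $|z|\le r$, and over all coordinates. Expand $\prod_k(G+D_k)(p_kz)$ in (12). A term with exactly one factor $D_k$ carries the Gaussian factor
$$e^{-(|p|^2-p_k^2)|z|^2/2}\le e^{-\kappa|z|^2/4}.$$
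Writing $\Delta'=\Delta((1-\kappa)r)$, we therefore have
$$\Delta(r)\le\max\{\Delta(r_0),\ \tfrac12\Delta'+C\Delta'^2+C\tau\}.$$
Induction over the radii $r_0(1-\kappa)^{-j}$ proves (11).

For $|s|>3R/4$, (9) gives $|D|\le CN^{-0.506}$. Together with (11) for small $\eta$, this proves the first claim. Using (9) also for $|t|>N$, we get $|g(z)|\le C\tau e^{(1/2+\eta)|z|^2}$ on all of $\mathbb C$. If $1+2\eta<q^2$, then
$$\sum_ka_k^2q^{-2k}=\frac1\pi\int|g(z/q)|^2e^{-|z|^2}dz\le C\tau^2.\qquad∎$$

From now on, $g_j$, $D_j$ and $a_{jk}$ refer to $S_j$. Put
$$\mathsf{Box}=\{\max_j|S_j|\le R\},\qquad t_k=\sum_ja_{jk}e_k(o_j)\in E_k(\Xi).$$

**Lemma 4.6 (Moments).** For ambiguous laws, uniformly in $3\le k\le K_N$,
$$\sup|\bar H_k|\le N^{o(1)},\qquad\mathbb E|\bar H_k(W)|^2\le Cq^k,\qquad\mathbb E\bar H_k(W)=t_k+O(N^{-0.9}).$$
For fixed $K$, the vector $\bar H(W)$ has bounded fourth moments and its covariance tends to $I$.

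*Proof.* Mehler's formula with $u=R^{-2}$ gives $|\bar H_k|\le CR^k=N^{o(1)}$. By (7), the complement of $\mathsf{Box}$ therefore contributes $O(N^{-0.9})$ to all the moments in question.

On $\mathsf{Box}$, we have $\bar H_k(W)=H_k(W)$ and $|W|^2=|S|^2+o(1)$. Mehler's formula with $u=1/q$, together with (7), gives the second bound. Lemma 4.4 gives the statements for fixed $K$.

For the mean, independence gives
$$\mathbb E[e^{z\cdot W-z\cdot z/2};\mathsf{Box}]=e^{z\cdot w_0+z\cdot(AA^\top-I)z/2}\prod_j\big(1+g_j((A^\top z)_j)\big).$$
The functions $g_j$ and $g_j'$ are $O(\tau)$ on compact sets. So on the unit polydisc the right side equals a polynomial of degree two, plus $\sum_jg_j(o_j\cdot z)$, plus $O(\tau^2)$. Compare coefficients using (2) and Cauchy's estimates. The error in degree $k$ is at most $Ck^d\sqrt{k!}\,\tau^2=N^{-1+o(1)}$. ∎

Call an ambiguous law *local* if
$$|t_k|=\Big(\sum_ja_{jk}^2\Big)^{1/2}\le\frac{2Lq^k}{\sqrt{\lambda N}}\qquad(3\le k\le K_N).\tag{13}$$

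For an ambiguous law, Chebyshev's inequality shows that all the screening averages are within $Lq^k/\sqrt N$ of $t_k$, except with probability $C/L^2$. On that event the true frame passes Step 3. By (5), the other frame can then pass only if (13) holds. Combining this with Lemma 4.3 proves the following.

**Lemma 4.7 (Screening).** The probability of a wrong decision is at most $C/L^2+o(1)$. If the law is not local, the same bound holds for the probability of reaching Step 4.

### 4.3 Projections of a local law

**Lemma 4.8.** Suppose the laws are local.

(a) If the true order is forward, then $P(\mathcal W)=o(1/N)$. If it is reverse, then $P(\mathcal W)\le CN^{-2\beta}$ for every $\beta<1/2$.

(b) Suppose the true order is reverse. Let $v=v_N$ be unit vectors with $\max_j|v_j|\le1-\kappa$. Let $f^\circ$ be the density of $v\cdot S$ under $P^\circ$, and put $b_k=\sum_ja_{jk}v_j^k$. Along a subsequence, the limits $\bar b_k=\lim\sqrt n\,b_k$ exist and satisfy $|\bar b_k|\le CLq^{-k}$. Moreover,
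$$\sqrt n\big(\sqrt{f^\circ}-\sqrt\gamma\big)\to\tfrac12\sqrt\gamma\sum_{k\ge3}\bar b_kh_k\qquad\text{in }L^2(\mathbb R).\tag{14}$$

*Proof.* Define
$$\mathsf{Bad}=\{|S|>N^{1/4}\}\cup\Big\{\sum_j\min(S_j^2,R^2)>(1+\zeta/2)R^2\Big\}.$$
The fifth moment bound, (7) and Markov's inequality give $\Pr(\mathsf{Bad})=o(1/N)$.

Outside $\mathsf{Bad}$, we have $W=\Xi S+o(1)$. In the forward case this implies $W\notin\mathcal W$. In the reverse case it implies $W\notin\mathcal W$ on $\mathsf{Box}$. This proves (a).

For (b), note that at least two entries of $v$ have modulus at least $\sqrt{\kappa/d}$.

*Surviving outliers.* Suppose that $\mathsf{Bad}$ fails, $W\notin\mathcal W$, and $|S_j|=yR$ with $y>1$. The other coordinates of $S$ then have norm at most $\sqrt\zeta R$. Hence
$$1+\zeta\ge\sum_k\min(\hat\Theta_{kj}^2y^2,1)-C\sqrt\zeta\ge\min\{y^2,(1-\kappa)^{-2}\}-C\sqrt\zeta,$$
where $C$ depends only on $d$. For small $\zeta$ this forces $y\le1+C\sqrt\zeta$, and so $|v\cdot S|\le(1-\kappa/2)R$.

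Let $f_1$ be the density of $v\cdot S$ restricted to these outcomes. For each $j$, there is an independent summand $v_iS_i$, $i\ne j$, with bounded density. Thus $f_1\le CN^{-2\beta}$. For $\beta$ close to $1/2$,
$$\int f_1^2/\gamma\le CRN^{-4\beta+(1-\kappa/2)^2}=o(1/N).\tag{15}$$

Let $f_0$ be the density of $v\cdot S$ restricted to $\mathsf{Box}$, and let $I_N=[-1.1R,1.1R]$. By (7), $f_0$ has mass $o(1/N)$ outside $I_N$. Therefore
$$\big\|P(\mathcal W^c)f^\circ-f_01_{I_N}-f_1\big\|_1=o(1/N).\tag{16}$$

*The main part.* Write the law of each $S_j$, restricted to $[-R,R]$, as the Gaussian law plus a signed measure. Expanding the convolution gives
$$f_0=\gamma\Big(1+\sum_{k\ge0}b_kh_k\Big)+\omega,\qquad\mathcal B\omega(z)=\sum_{J\subseteq[d],\,|J|\ge2}\ \prod_{j\in J}g_j(v_jz).$$
We claim that
$$\int_{I_N}\omega^2/\gamma=o(1/N).\tag{17}$$

Let $\omega'$ be the convolution of $\omega$ with $\mathcal N(0,N^{-3/2})$. Each term of $\omega$ has two convolution factors of uniformly bounded variation, so $|\hat\omega(t)|\le C/(1+t^2)$. Plancherel's theorem gives $\|\omega-\omega'\|_2^2\le CN^{-9/4}$. Since $1/\gamma\le CN^{1.21}$ on $I_N$, this difference contributes $o(1/N)$.

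By (3),
$$\int\frac{\omega'^2}\gamma\le C\sum_{|J|\ge2}\iint e^{(s^2-t^2)N^{-3/2}}\prod_{j\in J}|D_j(v_jz)|^2\prod_{j\notin J}|G(v_jz)|^2\,ds\,dt.$$
On $\{|s|\le2R,\ |t|\le N\}$, Lemma 4.5 bounds the two products together by $CN^{-1.96}$. This region contributes at most $CRN^{0.75-1.96}=o(1/N)$. Elsewhere, (9) bounds them by $Ce^{-0.9s^2}$, and the contribution is $O(N^{-2})$. This proves (17).

*Conclusion.* We have three bounds on the coefficients:

* $b_k=o(N^{-1/2})$ for $k\le2$, by (10);
* $\sqrt N|b_k|\le CLq^{-k}$ for $3\le k\le K_N$, by (13);
* $\sqrt N|b_k|\le Cq^{-k}\log N$ for $k>K_N$, by Lemma 4.5.

Since $q^{-K_N}\log N\to0$, the functions $\sqrt n\sum b_kh_k$ converge in $L^2(\gamma)$ along a subsequence. Call the limit $y=\sum_{k\ge3}\bar b_kh_k$.

Define $y_N\ge-1$ by $\gamma(1+y_N)=(f_01_{I_N}+f_1)/P(\mathcal W^c)$. By (a), (15) and (17), $\sqrt n\,y_N\to y$ in $L^2(\gamma)$. Hence
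$$\sqrt n\big(\sqrt{1+y_N}-1\big)=\frac{\sqrt n\,y_N}{1+\sqrt{1+y_N}}\to\frac y2\qquad\text{in }L^2(\gamma).$$
Now (14) follows from (16) and $\|\sqrt f-\sqrt{f'}\|_2^2\le\|f-f'\|_1$. ∎

### 4.4 The selected sample

For local laws, Lemmas 4.6 and 4.8(a) allow us to pass to a subsequence along which $\Pi$ and $\ell$ converge and $\sqrt m\,\mathbb E^\circ\bar H\to\mu$. In the forward case $\Pi\mu=\mu$, and in the reverse case $\Pi\mu=0$. Using these limits, put $\nu=\sqrt\ell(\mu-\Pi\mu)$ and define
$$d\tilde P\propto e^{-\nu\cdot\bar H/\sqrt n}\,dP^\circ.$$

**Lemma 4.9 (Selection).** In the coordinates $W$, the output of Step 4 is within $2\sqrt{\epsilon_B}+o(1)$ of $\tilde P^{\otimes n}$ in total variation. For fixed $L$ and $K$, we have $\epsilon_B\to0$ as $B\to\infty$, uniformly over local sequences.

*Proof.* At least $m$ observations survive with probability tending to one. Let $J$ and $J'$ be independent uniform subsets of size $n$. Then $|J\cap J'|/m\to\ell^2$ in probability. By Lemma 4.6 and Lyapunov's theorem,
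$$(U_{[m]},U_J,U_{J'})\Rightarrow(U,U',U'').$$
Here $U\sim\mathcal N(\mu,I)$. Given $U$, the vectors $U'$ and $U''$ are independent with law $\mathcal N(\sqrt\ell\,U,(1-\ell)I)$.

By construction, $\mathbb E[\Psi(U,U')\mid U]=1$. Put $\epsilon_B=1-\mathbb E\Psi_B(U,U')$. This is continuous in $(\mu,\hat\Theta)$, which ranges over a compact set. By Dini's theorem it decreases to zero uniformly.

Let $\bar\Psi$ be the average of $\Psi_B(U_{[m]},U_J)$ over all $J$ of size $n$. The joint convergence gives
$$\mathbb E(\bar\Psi-1)^2\to\mathbb E\big(\mathbb E[\Psi_B(U,U')\mid U]-1\big)^2\le\epsilon_B.$$
We may therefore replace the normalizer $\bar\Psi$ by one, at an $L^1$ cost of $\sqrt{\epsilon_B}+o(1)$. By exchangeability, the resulting output measure has density
$$\mathbb E\big[\Psi_B(U_{[m]},U_{[n]})\mid W_1,\dots,W_n\big]$$
with respect to $(P^\circ)^{\otimes n}$.

Apply the central limit theorem to the other $m-n$ observations. This density is then $\psi_B(U_{[n]})+o(1)$ in $L^1$, where $\psi_B(u')=\mathbb E[\Psi_B(U,U')\mid U'=u']$. Its integral tends to $1-\epsilon_B$.

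Under the weight $\Psi$, the law of $U'$ is Gaussian with mean $\sqrt\ell\,\Pi\mu$ and covariance $\ell\Pi\Pi^\top+(I-\ell\Pi\Pi^\top)=I$. So in both cases
$$\psi_B(u')\le\frac{\gamma_I(u'-\sqrt\ell\,\Pi\mu)}{\gamma_I(u'-\sqrt\ell\,\mu)}=e^{-\nu\cdot u'+|\nu|^2/2}=:\psi(u').$$

Finally, a Taylor expansion gives $\mathbb E^\circ e^{-\nu\cdot\bar H/\sqrt n}=1-|\nu|^2/(2n)+o(1/n)$. Thus $\tilde P^{\otimes n}$ has density $(1+o(1))\psi(U_{[n]})$. Its $L^1$ distance from $\psi_B(U_{[n]})$ is $\epsilon_B+o(1)$. ∎

### 4.5 Proof of Theorem 4.2

A correct decision produces exactly the required law. By Lemma 4.7, and since the main sample is independent of the screens, it remains to treat Step 4 for local laws.

In the forward case $\nu=0$, so $\tilde P=P^\circ$. By Lemma 4.8(a),
$$\mathrm{TV}\big((P^\circ)^{\otimes n},P^{\otimes n}\big)\le nP(\mathcal W)\to0.$$

In the reverse case, $c\cdot Z$ is an affine function of $v\cdot S$, with $v$ as in Lemma 4.8. Pass to a subsequence along which $v$ converges. Let $\tilde f$ be the density of $v\cdot S$ under $\tilde P$, and put $r_N(x)=\mathbb E^\circ[\nu\cdot\bar H\mid v\cdot S=x]$. Since $|\bar H|\le N^{o(1)}$,
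$$\sqrt{\tilde f}=\sqrt{f^\circ}\Big(1-\frac{r_N}{2\sqrt n}+O(N^{-0.9})\Big).\tag{18}$$

The densities of the $S_j$ have bounded variation and converge weakly to $\gamma$. By the theorems of Helly and Scheffé, they converge in $L^1$. Hence $f^\circ\to\gamma$ and $r_Nf^\circ\to r\gamma$ in $L^1$, where $r$ is the corresponding conditional expectation for Gaussian $S$.

The degree-$k$ block of $\nu$ is $\lim\sqrt n\,t_k$. For Gaussian $S$ we have $\mathbb E[h_k(S_j)\mid v\cdot S]=v_j^kh_k(v\cdot S)$. Therefore
$$r=\sum_{k=3}^K\bar b_kh_k.$$
By Jensen's inequality, $\int r_N^4f^\circ$ is bounded. Vitali's theorem then gives $r_N\sqrt{f^\circ}\to r\sqrt\gamma$ in $L^2$. Combining (14) and (18), all degrees up to $K$ cancel:
$$\sqrt n\big(\sqrt{\tilde f}-\sqrt\gamma\big)\to\tfrac12\sqrt\gamma\sum_{k>K}\bar b_kh_k.$$
Consequently,
$$\mathrm{TV}(\tilde f^{\otimes n},\gamma^{\otimes n})\le\sqrt n\,\big\|\sqrt{\tilde f}-\sqrt\gamma\big\|_2\le CLq^{-K}+o(1).$$

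The sequence of laws was arbitrary. So the upper limits of the errors in (F) and (R) are at most
$$C/L^2+CLq^{-K}+2\sup\sqrt{\epsilon_B}.$$
Choose $L$, then $K$, then $B$, so that this is below $1/(2M)$. The resulting kernel has errors at most $1/M$ for all $N\ge N_M$, where we take $N_M$ strictly increasing. Use this kernel for $N_M\le N<N_{M+1}$. The classes increase with $M$, so (F) and (R) hold for every $M$. ∎

### 4.6 Consequences for testing

**Corollary 4.10 (Transfer of every test).** Let $\varphi_n$ be any test with level $\alpha$ under all normal laws. Let $\hat c\cdot Z$ be a forward residual, fitted by least squares on an independent sample whose size tends to infinity. Define
$$\varphi^{\rm dir}_N=\varphi_n(\hat c\cdot Z'_1,\dots,\hat c\cdot Z'_n).$$
Then, uniformly in the choice of $\varphi_n$,
$$\sup_{Q\in\mathcal R_M}\mathbb E_Q\varphi_N^{\rm dir}\le\alpha+o(1),\qquad\sup_{P\in\mathcal F_M}\big|\mathbb E_P\varphi_N^{\rm dir}-\mathbb E_P\varphi_n(\hat c\cdot Z_1,\dots,\hat c\cdot Z_n)\big|\to0.$$

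*Proof.* Condition on $\hat c$. The second claim follows from (F). By (1) and the consistency of least squares, there is $M'\ge M$ such that $\hat c\in\mathcal V_{M'}(Q)$ with probability tending to one uniformly. The first claim follows from (R). ∎

The fitting sample can have size $o(N)$, so it does not affect the rate.

The next corollary compares the two problems in both directions. Let $d=2$ and $\lambda<3\rho^2(1-\rho^2)$. Let $\mathcal A_N$ be arbitrary sets of standardized laws with uniformly bounded fifth moments, and let $M$ be large. At level $\alpha\in(0,1)$, define two optimal worst-case powers:

* $\pi_N^{\rm G}(k)$, for testing normality against $\mathcal A_N$ with $k$ observations;
* $\pi_N^{\rm dir}$, for testing $\mathcal R_M$ against $Y=\rho X+\bar\rho\,\epsilon$ with $N$ observations, where the law of $X$ lies in $\mathcal A_N$ and $\epsilon$ is independent standard normal.

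**Corollary 4.11 (Minimax equivalence).**
$$\pi_N^{\rm G}(\lfloor\lambda N\rfloor)-o(1)\le\pi_N^{\rm dir}\le\pi_N^{\rm G}(N)+o(1).$$

*Proof.* For the lower bound, apply Corollary 4.10 to the coordinate $X$, and multiply the test by $1-o(1)$ to restore its level.

For the upper bound, simulate $Y$ from $X$ and run the direction test. Accept normality whenever the sample variance of $X$ differs from one by more than a small constant $\epsilon_0$. If $X$ is normal with variance within $2\epsilon_0$ of one, the law of the pair lies in $\mathcal R_M$. For all other normal laws, the rejection probability tends to zero uniformly. The variance check costs $o(1)$ in power. ∎

Thus minimax separation rates and detection boundaries for normality testing carry over to causal direction.

### 4.7 Sharpness

**Theorem 4.12 (The rate is optimal).** Fix $\Sigma$, $\alpha\in(0,1)$ and $\lambda\in(\lambda^*(\Sigma),1)$. There are laws $P_N$ following $\mathsf f$ and $Q_N$ following $\mathsf r$ with the following properties.

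1. Their covariances tend to $\Sigma$. Their residuals have uniformly bounded fifth moments and densities of uniformly bounded variation.
2. Consider any test on $N$ observations with asymptotic level $\alpha$ under $Q_N$. Its asymptotic power at $P_N$ is strictly below that of Jarque–Bera tests, each at level $\alpha/d$, applied to the $d$ forward residuals of $n$ observations.

In particular, no kernel with $n$ outputs preserves $P_N$ and makes each forward residual Gaussian under $Q_N$. For $d=2$, one may take the cause Gaussian and test only the noise.

*Proof.* Let $\sigma=\|\Theta^{\circ3}\|$. Choose unit vectors $u,u'$ with $(\Theta^{\circ3})^\top u=\sigma u'$, and fix $t>0$. Put
$$f_a(x)=\gamma(x)\big(1+aN^{-1/2}h_3(x)1\{|x|\le\log N\}\big).$$
For large $N$, this is a density with the required regularity. Let $P_N$ be the image under $\Lambda_{\mathsf f}$ of $\bigotimes_jf_{tu_j}$. Let $Q_N$ be the image under $\Lambda_{\mathsf r}$ of $\bigotimes_jf_{t\sigma u'_j}$.

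Both sequences are locally asymptotically normal at $\mathcal N(0,\Sigma)$, with scores
$$t\sum_ju_jh_3(S^{\mathsf f}_j)\qquad\text{and}\qquad t\sigma\sum_ju'_jh_3(S_j^{\mathsf r}).$$
Since $\mathbb E\,h_3(S_i^{\mathsf f})h_3(S_j^{\mathsf r})=\Theta_{ij}^3$, the squared distance between the scores is $t^2(1-\sigma^2)=t^2\lambda^*$. By the Neyman–Pearson lemma, every level-$\alpha$ test has asymptotic type II error at least
$$\Phi\big(\Phi^{-1}(1-\alpha)-t\sqrt{\lambda^*}\big).$$

By Le Cam's third lemma, the $d$ sample skewnesses, multiplied by $\sqrt{n/6}$, converge under $P_N$ to $\mathcal N(t\sqrt\lambda\,u,I)$. If all the Jarque–Bera tests accept, this vector has norm at most a constant $C_{\alpha,d}$. Their asymptotic type II error is therefore at most $\Phi(C_{\alpha,d}-t\sqrt\lambda)$. This is strictly smaller for large $t$.

For $d=2$, the matrix $\Theta^{\circ3}$ is a multiple of an orthogonal matrix, so we may take $u=(0,1)$. ∎

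**Theorem 4.13 (Some regularity is necessary).** Let $d=2$ and $\lambda<3/4$. If the density condition is removed from $\mathcal R_M$, then no universal reduction at rate $\lambda$ exists.

*Proof.* Fix $\Sigma$ with $\lambda^*(\Sigma)>\lambda$, and fix $N$ with $n\ge1$. Let each source be uniform on its own set of $k$ independent standard normal atoms. Mix the sources by $\Lambda_{\mathsf f}$ or by $\Lambda_{\mathsf r}$.

As $k\to\infty$, these random laws lie in the respective classes, for a fixed large $M$, with probability tending to one. In both cases the averaged law of the sample converges in total variation to $\mathcal N(0,\Sigma)^{\otimes N}$, since no atom is likely to repeat.

Suppose the error in (F) is $\epsilon$. Under the forward mixture, the first output $X'_1$ is an atom of $X$ with probability at least $1-\epsilon-o(1)$. The unobserved atoms are continuously distributed and independent of the output. So $X'_1\in\{X_1,\dots,X_N\}$ with that probability.

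This event depends only on the input and the output, so its probability is the same, up to $o(1)$, under the reverse mixture. There it places $X_1'$ in the finite support of $X$, which is null for every normal law. Hence the error in (R) is at least $1-\epsilon$. ∎

## 5 Algorithms

The rate $\lambda^*$ is symmetric in the two orders, so the reduction can be run in both directions. This gives the four outcomes used by Ding and Zhang (2025) and Prakash et al. (2026).

**Algorithm 1: Causal direction from a Gaussianity test**

*Input:* observations of $(X,Y)$, a rate $\lambda$, and any level-$\alpha$ normality test $\varphi$.

1. Hold out a small part of the data, and fit both regressions on it.
2. Apply $\mathcal T_N$ to the rest. Reject $Y\to X$ if $\varphi$ rejects on the forward residuals of the output.
3. Repeat with $X$ and $Y$ exchanged.
4. If exactly one direction is rejected, return the other. If neither is rejected, return "undetermined". If both are rejected, return "inconclusive".

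Suppose $\lambda<3\rho^2(1-\rho^2)$ and the true model satisfies the moment and density conditions. Corollary 4.10 gives two guarantees.

* A wrong direction is returned with probability at most $\alpha+o(1)$, however close the noise is to Gaussian.
* The wrong direction is rejected with the same probability, up to $o(1)$, with which $\varphi$ detects non-Gaussianity in $\lfloor\lambda N\rfloor$ residuals of the correct regression.

For example, if $Y=2X+\epsilon$ with unit variances, then $\rho^2=4/5$ and the exchange rate is $12/25$.

## 6 Conclusion

Gaussianity tests and tests of causal direction are linked by one transformation of the sample. It transfers the whole power function of any normality test, and its optimal rate is $3\rho^2(1-\rho^2)$ for two variables and $1-\|\Theta^{\circ3}\|^2$ in general. Skewness alone determines this constant, although the noise classes are nonparametric.

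The guarantees are asymptotic, for fixed dimension and for rates bounded away from zero. The construction has not been optimized for computation or evaluated numerically.

## References

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* 14.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

Darmois, G. (1953). Analyse générale des liaisons stochastiques. *Rev. Inst. Int. Stat.* 21.

Ding, Z., and Zhang, X.-P. (2025). GaussDetect-LiNGAM: Causal direction identification without Gaussianity test. arXiv:2512.03428.

Dodge, Y., and Rousson, V. (2001). On asymmetric properties of the correlation coefficient in the regression setting. *Amer. Statist.* 55.

Fernique, X. (1970). Intégrabilité des vecteurs gaussiens. *C. R. Acad. Sci. Paris* 270.

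Frees, E. W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* 89.

Hyvärinen, A., and Smith, S. M. (2013). Pairwise likelihood ratios for estimation of non-Gaussian structural equation models. *JMLR* 14.

Jin, J. (2026). How many samples are needed to determine causal direction? Sharp minimax bounds for bivariate LiNGAM. arXiv:2608.15840.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer.

Prakash, S., Xia, F., and Erosheva, E. A. (2026). Statistical inference for bivariate functional causal discovery. arXiv:2609.16562.

Sen, A., and Sen, B. (2014). Testing independence and goodness-of-fit in linear models. *Biometrika* 101.

Shimizu, S., Hoyer, P. O., Hyvärinen, A., and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.

Shimizu, S., et al. (2011). DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model. *JMLR* 12.

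Skitovich, V. P. (1954). Linear forms of independent random variables and the normal distribution law. *Izv. Akad. Nauk SSSR Ser. Mat.* 18.

Sokol, A., Maathuis, M. H., and Falkeborg, B. (2014). Quantifying identifiability in independent component analysis. arXiv:1401.7899.

Wang, Y. S., Kolar, M., and Drton, M. (2023). Confidence sets for causal orderings. arXiv:2305.14506.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
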